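\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{informalresult}{Results (informal)}
\numberwithin{equation}{section}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Star}{Star}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Staying warm, reaching far:\\ What can Boltzmann machines represent at a fixed temperature?}
\author{Claude}
\date{Autonomous unpublished manuscript}

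\begin{document}
\maketitle

\begin{abstract}
Universal spin models reproduce their targets by letting couplings diverge. We ask how much of their reach survives when the couplings are bounded by a constant, that is, at a fixed temperature. We prove that for deep models all of it survives, up to independent noise on the visible spins, and we determine the optimal noise level. (i) Throughout the ordered phase, the Ising model on $\mathbb Z^d$, $d\ge2$, and deep Boltzmann machines (DBMs) represent the noisy marginal of every spin system \emph{exactly}, with a polynomial overhead that does not depend on the weights of the target. (ii) The best possible correlation between a visible spin and its noiseless value is the spontaneous magnetization. It is given by the Onsager--Yang formula for the 2d Ising model and by the Curie--Weiss equation for DBMs. (iii) For shallow models of any interaction order this correlation is zero. At a fixed temperature, universality itself therefore separates deep from shallow models, without assumptions on computational complexity.
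\end{abstract}

\section{Introduction}

The 2d Ising model with fields can simulate every spin system in its low-energy sector \cite{DC16,Re24}, and the same mechanism yields universal approximation theorems for restricted and deep Boltzmann machines (RBMs and DBMs) \cite{Re25}. Reinhart and De les Coves \cite{RD26} have added efficiency to this picture. They show that the 2d Ising model and DBMs are \emph{maximal}: whatever some model achieves with polynomial size, they achieve too. Shallow models are universal as well, but they are not maximal unless the polynomial hierarchy collapses.

These results leave one resource uncounted. A simulation with cut-off $\Delta$ uses couplings of order at least $\Delta$ and has error of order $e^{-\Delta}$. The size of the source can be independent of the error, as \cite{RD26} requires of an efficient approximation, because its couplings grow without bound. In physical terms, the source is cooled towards zero temperature. The outlook of \cite{RD26} notes that the role of the weights is not well understood.

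If couplings and fields are bounded, every visible spin keeps fluctuating, so some noise is unavoidable. The hidden spins fluctuate too, and they carry the logic of the simulation. This suggests two questions:
\begin{quote}
\emph{Can a model be maximal at a fixed temperature, up to noise on its visible spins?}\hfill(Q1)

\emph{If so, how much noise is necessary?}\hfill(Q2)
\end{quote}
We obtain the following answers:
\begin{quote}
\emph{Yes. Deep models are, at every temperature below the critical one, and they incur no error besides the noise.}\hfill(A1)

\emph{The threshold is a flip probability of $(1-m)/2$, where $m$ is the spontaneous magnetization.}\hfill(A2)
\end{quote}
For example, take the visible marginal of any spin system and flip each spin with probability $4.5\%$. The result is exactly a marginal of a polynomially larger 2d Ising system with couplings in $[-\frac12,\frac12]$. With $4.4\%$ this is false, even approximately and for unlimited size.

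\paragraph{Statement of results.}
Let $N_\rho$ be the noise that keeps each spin with probability $\rho$ and otherwise resamples it uniformly. We consider Ising systems on $\mathbb Z^d$ with couplings in $[-\beta,\beta]$, and DBMs in which the absolute couplings at each spin sum to at most $\lambda$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Exact maximality.}
For $\rho<m$ and every spin system $T$ with visible marginal $p_T$, both models contain a system of size $\poly(|T|)$ whose visible marginal equals $N_\rho p_T$ (Theorem~\ref{thm:exact}). The weights of $T$ are arbitrary real numbers and do not enter the size bound. As a consequence, the efficient reach of DBMs with bounded weights, in the above sense, consists precisely of the noisy versions of the maximal efficient reach (Corollary~\ref{cor:reach}).
\item \textbf{Optimal noise level.}
For $\rho>m$ some noisy target cannot be approximated at any size, even with arbitrary fields (Theorem~\ref{thm:fidelity}). In the ordered phase the threshold is $m=(1-\sinh^{-4}2\beta)^{1/8}$ for $d=2$, and the positive solution of $m=\tanh(\lambda m)$ for DBMs.
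\item \textbf{Separation between shallow and deep models.}
For every $\rho>0$ there are noisy targets of polynomial size on which shallow systems with bounded couplings, of any size and interaction order, do hardly better than the uniform distribution (Theorem~\ref{thm:shallow}).
\end{enumerate}

\paragraph{Comparison with previous work.}
The simulations of \cite{DC16,Re24,Re25,RD26} reproduce distributions in the limit of infinite couplings. The earlier completeness theorem for the 2d Ising model \cite{VDB08} is exact, but concerns partition functions and uses complex parameters. Exact universality has recently been studied for deep belief networks \cite{Sm26}.

Storing a logical spin in the phase of a large subsystem is the idea behind the gadgets of Sly \cite{Sly10} and Sly and Sun \cite{SS14}. Closest to our setting, Risteski and Vuong \cite{RV26} embed general Ising systems into near-critical ones to prove hardness of learning. Phase gadgets are approximate, and they grow with the accuracy and with the weights they emulate. We use them only at constant size, in the last of four steps. To our knowledge, exact representation with bounded couplings and polynomial overhead is new, as are its independence of the target weights and the optimal noise level. The upper bound in (ii) builds on the inequality of Ding, Song and Sun \cite{DSS23}, and (iii) uses standard Rademacher estimates. Further borrowed ideas are credited where they appear.

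\paragraph{Structure of the paper.}
Section~\ref{sec:setting} introduces the models and two tools. Sections~\ref{sec:exact}, \ref{sec:fidelity} and~\ref{sec:shallow} prove (i), (ii) and (iii), and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:blocks} constructs the phase gadgets.

\section{Spin models at a fixed temperature}\label{sec:setting}

We first define the models and their fidelity (Section~\ref{ssec:defs}). We then show how a simulation can be turned into an exact identity (Section~\ref{ssec:tools}).

\subsection{Spin systems, load and fidelity}\label{ssec:defs}

As in \cite{RD26}, a \emph{spin system} $T$ has spins with states in $\two=\{-1,+1\}$ and a Hamiltonian $H_T(\sigma)=\sum_eJ_e(\sigma|_e)$, where the hyperedges $e$ cover all spins. The values of the $J_e$ are its \emph{weights}, and its \emph{size} is $|T|=\sum_e2^{|e|}$. There are $n$ visible spins $v$, and the remaining spins $h$ are hidden. The \emph{free energy} and the \emph{visible marginal} are
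\[
F_T(v)=-\log\sum_he^{-H_T(v,h)},\qquad p_T(v)\propto e^{-F_T(v)}.
\]
A system is \emph{shallow} if no hyperedge contains two hidden spins.

An \emph{Ising system} has $H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_ib_i\sigma_i$ up to a constant. By its weights we mean the couplings $J_{ij}$ and the fields $b_i$. A \emph{grid system} is an Ising system on a square piece of $\mathbb Z^2$. Zero couplings are always allowed, so a DBM of depth $3$ is the same as a bipartite Ising system whose visible spins all lie on one side.

For any system, expand $H=-\sum_AJ_A\prod_{i\in A}\sigma_i$. The \emph{load} of spin $i$ is $\sum_{A\ni i,\,|A|\ge2}|J_A|$.

\begin{definition}[fixed-temperature models]
For $d\ge2$ and $\beta,\lambda>0$,
\begin{enumerate}
\item $\cI_{d,\beta}$ consists of the nearest-neighbour Ising systems on boxes in $\mathbb Z^d$ with $|J_{ij}|\le\beta$ and any choice of visible spins,
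\item $\cD_\lambda$ consists of the DBMs of depth $3$ in which every spin has load at most $\lambda$, and
\item $\cS_\lambda$ consists of the shallow systems in which every visible spin has load at most $\lambda$.
\end{enumerate}
\end{definition}

The fields are unrestricted, which strengthens our negative results. Our constructions need only arbitrarily small fields.

The \emph{magnetization} $m(\cI_{d,\beta})$ is the limit, as $\ell\to\infty$, of the mean $\langle\sigma_0\rangle^+_\ell$ in the zero-field ferromagnet on $[-\ell,\ell]^d$ with couplings $\beta$ and plus boundary condition. It is positive precisely when $\beta$ exceeds the critical value $\beta_c(d)$ \cite{Ya52,ADS15}. For $d=2$ we have $\beta_c=\frac12\log(1+\sqrt2)$, and above it $m=(1-\sinh^{-4}2\beta)^{1/8}$ \cite{Ya52}. The magnetization $m(\cD_\lambda)$ is the largest solution of $m=\tanh(\lambda m)$. It is positive precisely when $\lambda>1$.

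The noise operators satisfy $N_\rho N_{\rho'}=N_{\rho\rho'}$, and $N_\rho$ is an invertible linear map for $\rho>0$.

\begin{definition}[fidelity and efficient reach]
The \emph{fidelity} of a model $\cM$ is the largest $\rho\in[0,1]$ such that, for every $n$ and every distribution $\mu$ on $\two^n$, $N_\rho\mu$ is a limit of visible marginals of systems in $\cM$.

A family $(\mu_n)$ lies in the \emph{efficient reach} of $\cM$ if each $\mu_n$ is a limit of visible marginals of systems in $\cM$ of size at most $\poly(n)$. The \emph{maximal efficient reach} is that of the model of all spin systems.
\end{definition}

The second notion is efficient approximation as defined in \cite{RD26}. In particular, the size may not depend on the error.

\subsection{From simulations to exact identities}\label{ssec:tools}

\begin{lemma}[removing a bounded error]\label{lem:brouwer}
Let $B$ be the closed ball of radius $\delta$ around $f$ in a finite-dimensional normed affine space. If $\Phi$ maps $B$ continuously into that space and $\|\Phi(g)-g\|\le\delta$ on $B$, then $\Phi(g)=f$ for some $g\in B$.
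\end{lemma}
\begin{proof}
The map $g\mapsto f+g-\Phi(g)$ sends $B$ to itself. Apply Brouwer's fixed point theorem.
\end{proof}

The next construction is a planar version of the flag systems of \cite{DC16,Re25}.

\begin{lemma}[planar template]\label{lem:template}
For each $R\ge1$ there is a plane graph of maximum degree $3$ with $2^{O(R)}$ vertices, whose $R$ \emph{terminals} are non-adjacent leaves on the outer face, in any prescribed cyclic order. It carries an Ising Hamiltonian $\Pi$ with weights $O(1)$ and auxiliary spins $z_x$, $x\in\two^R$, written as $0/1$ variables, with the following property. For each terminal configuration $v$, exactly one auxiliary configuration has $\Pi=0$, it satisfies $z_x=\mathbf 1[v=x]$, and all others have $\Pi\ge1$. Every subdivision of the graph carries such a Hamiltonian too.
\end{lemma}
\begin{proof}
Take a circuit of NAND gates and binary fan-out nodes that computes all indicators $\mathbf 1[v=x]$. Draw it in a disc with the inputs on the boundary, each leaving through a single wire. Replace each crossing by the planar NAND crossover circuit \cite{Go77}. Give each gate three spins of its own and the penalty $ab-2(a+b)c+3c$, where $a,b\in\{0,1\}$ are its inputs and $1-c$ is its output. This penalty is $0$ if $c=ab$ and at least $1$ otherwise. Give each wire the penalty $\mathbf 1[\sigma\ne\sigma']$, and let $\Pi$ be the sum of all penalties. To subdivide an edge with coupling $K$, put $K$ on one edge of the path and $(2|K|+1)\mathbf 1[\sigma\ne\sigma']$ on the others.
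\end{proof}

For $f\colon\two^R\to\mathbb R$ define
\begin{equation}\label{eq:template}
H_{f,\Delta}=\Delta\,\Pi+\sum_xf(x)z_x .
\end{equation}
If $\Delta\ge2^{R+1}\|f\|_\infty$, then $\min_hH_{f,\Delta}(v,h)=f(v)$. The free energy is then within $A$ of $f$, where $A$ is the number of spins. As $\Delta\to\infty$ the free energy tends to $f$, uniformly for bounded $f$.

\begin{corollary}[exact template]\label{cor:template}
Every $f\colon\two^R\to\mathbb R$ is exactly the free energy of an Ising system on the template graph with weights at most $2^{O(R)}(\|f\|_\infty+1)$.
\end{corollary}
\begin{proof}
Fix $\Delta=2^{R+1}(\|f\|_\infty+A)$. Apply Lemma~\ref{lem:brouwer} with $\delta=A$, taking $\Phi(g)$ to be the free energy of $H_{g,\Delta}$.
\end{proof}

\section{Exact maximality at a fixed temperature}\label{sec:exact}

Here we answer (Q1) in four steps. We make the weights polynomial (Section~\ref{ssec:step1}), move to the square grid (Section~\ref{ssec:step2}), halve the weights until they are constant (Section~\ref{ssec:step3}), and finally pass to the given temperature (Section~\ref{ssec:step4}). Each step preserves the visible marginal exactly, apart from applying a noise operator.

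\begin{informalresult}[exact maximality]
In the ordered phase, lattice Ising models and DBMs represent the noisy marginal of any spin system exactly and with polynomial overhead (Theorem~\ref{thm:exact}). This determines the efficient reach of DBMs with bounded loads and fields (Corollary~\ref{cor:reach}).
\end{informalresult}

\subsection{Step 1: Polynomial weights}\label{ssec:step1}

By a \emph{factor} we mean a function of at most three spins with values in $[0,1]$. Large weights can compete with each other, so that no configuration comes close to minimizing all local energies. We first remove this competition. The argument is in the spirit of Frank and Tardos \cite{FT87}.

\begin{lemma}[removing frustration]\label{lem:frustration}
For every system $T$ of size $s$ there are $\poly(s)$ further spins $y$ and $\poly(s)$ factors $\varphi_i$ such that
$\sum_y\prod_i\varphi_i(\sigma,y)=e^{-(H_T(\sigma)-\min H_T)}$.
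\end{lemma}
\begin{proof}
Write $H_T(\sigma)=a\cdot z(\sigma)$, where $a\in\mathbb R^s$ lists the weights and $z(\sigma)\in\{0,1\}^s$ indicates the local configurations. After shifting the local energies, $a\ge0$. Let $\sigma^*$ be a ground state. Then $a$ lies in the pointed cone
\[
\{a'\ge0:\ a'\cdot(z(\sigma)-z(\sigma^*))\ge0\ \text{for all }\sigma\}.
\]
The defining inequalities have coefficients in $\{0,\pm1\}$. By Cramer's rule, the extreme rays are spanned by integer vectors with entries at most $s!$. By Carath\'eodory's theorem, $a=\sum_k\alpha_ka_k$ for at most $s$ such vectors $a_k$ and real numbers $\alpha_k\ge0$.

Each $a_k\cdot(z(\sigma)-z(\sigma^*))$ is an integer between $0$ and $s\cdot s!$. Its binary digits $y_{kj}$ are computed from $\sigma$ by a circuit of fan-in two and size $\poly(s)$, and
\[
H_T(\sigma)-\min H_T=\sum_{k,j}\alpha_k2^jy_{kj}.
\]
For each gate take one spin and one $0/1$ factor that checks the gate. Add the factors $e^{-\alpha_k2^jy_{kj}}$.
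\end{proof}

These factors may be tiny or zero. We raise them to a positive floor and subtract the resulting error exactly. The subtraction is paid for by a small uniform component of the noise. A positive background plays a similar role in Hrube\v s's work on monotone arithmetic circuits \cite{Hr20}.

\begin{proposition}[weight reduction]\label{prop:weights}
Let $\bar\rho<1$. For every $T$ of size $s$ and every $\rho\in[0,\bar\rho]$ there is a system $T'$ with $p_{T'}=N_\rho p_T$, size $\poly(s)$ and weights at most $C(\bar\rho)\poly(s)$.
\end{proposition}
\begin{proof}
Start from Lemma~\ref{lem:frustration} and hide all spins. For each formerly visible spin $\sigma_i$, add a visible spin $v_i$ and a hidden spin $t_i$. Add a factor equal to $\rho\mathbf 1[v_i=\sigma_i]$ if $t_i=+1$ and to $(1-\rho)/2$ if $t_i=-1$. Summing over all hidden spins now gives $Z\cdot N_\rho p_T(v)$, where $Z=\sum_\sigma e^{-(H_T(\sigma)-\min H_T)}\ge1$. The terms with $t_1=\dots=t_n=-1$ contribute $Z((1-\rho)/2)^n$, independently of $v$. Exclude these terms by a circuit for OR, with one spin and one $0/1$ factor per gate and a $0/1$ factor on its output. Replacing the sum over hidden spins by the uniform average $\E_h$, we obtain
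\begin{equation}\label{eq:background}
N_\rho p_T(v)\ \propto\ \E_h\Bigl[c+\prod_{i=1}^M\varphi_i(v,h)\Bigr],
\end{equation}
where $M=\poly(s)$, $c\le1$ and $\log(1/c)\le C(\bar\rho)\poly(s)$. By adding factors equal to $1$, we may assume that $M+1\ge4$ is a power of two.

Put $\tau=c2^{-M}/M$ and $\tilde\varphi_i=\max(\varphi_i,\tau)$. Define
\[
\chi_{ji}=\tilde\varphi_i\ \ (i<j),\qquad \chi_{jj}=(\tilde\varphi_j-\varphi_j)/\tau,\qquad \chi_{ji}=\varphi_i\ \ (i>j).
\]
All $\chi_{ji}$ take values in $[0,1]$. Telescoping gives $\prod_i\tilde\varphi_i-\prod_i\varphi_i=\tau\sum_j\prod_i\chi_{ji}$, and therefore
\begin{equation}\label{eq:telescope}
c+\prod_i\varphi_i=\prod_i\tilde\varphi_i+\sum_{j=1}^M\frac cM\Bigl(1-2^{-M}\prod_i\chi_{ji}\Bigr).
\end{equation}
To realize the minus signs, add a ring of spins $u_1,\dots,u_M$ with $u_{M+1}=u_1$. Set $\epsilon_1=-1$ and $\epsilon_i=1$ for $i>1$. Only the empty edge set and the full ring survive averaging over $u$, so
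\[
1-2^{-M}\prod_i\chi_{ji}=\E_u\prod_{i=1}^M\Bigl(1+\tfrac12\epsilon_iu_iu_{i+1}\chi_{ji}\Bigr).
\]
Each term of this product lies in $[\frac12,\frac32]$ and involves at most five spins.

The right side of \eqref{eq:telescope} is thus $\sum_{j=0}^M\E_ue^{-H_j}$. Each $H_j$ has at most $M+1$ terms, each on at most five spins, and weights at most $\log(1/\tau)$. Add $\log_2(M+1)$ hidden spins that encode an index $k\in\{0,\dots,M\}$, and set $H_{T'}=\sum_j\mathbf 1[k=j]H_j$. This system has size $O(M^3)$, and by \eqref{eq:background} its visible marginal is $N_\rho p_T$.
\end{proof}

\subsection{Step 2: The square grid}\label{ssec:step2}

A spin of high degree is usually split into strongly coupled copies, which is exact only for infinite couplings. A change of basis along the chain of copies makes it exact for finite ones. Let $G_\delta=\bigl(\begin{smallmatrix}1&\delta\\ \delta&1\end{smallmatrix}\bigr)$.

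\begin{lemma}[exact splitting]\label{lem:chain}
Let $K_1,\dots,K_D\in\mathbb R$ and $\delta_0,\dots,\delta_D\in[0,1)$ with $\delta_t>e^{2|K_t|}\delta_{t-1}$. For $u\in\two$ the matrices
$A_t(u)=G_{\delta_{t-1}}^{-1}\diag(e^{K_tu},e^{-K_tu})\,G_{\delta_t}$
have positive entries, and
\begin{equation}\label{eq:chain}
A_1(u_1)\cdots A_D(u_D)\binom11=(1+\delta_D)\,G_{\delta_0}^{-1}\binom{e^{\ell}}{e^{-\ell}},\qquad \ell=\sum_tK_tu_t .
\end{equation}
\end{lemma}
\begin{proof}
The product telescopes. With $a=e^{K_tu}$, the matrix $(1-\delta_{t-1}^2)A_t(u)$ has diagonal entries $a^{\pm1}-\delta_{t-1}\delta_ta^{\mp1}$ and off-diagonal entries $\delta_ta^{\pm1}-\delta_{t-1}a^{\mp1}$. These are positive by assumption.
\end{proof}

\begin{proposition}[exact grid embedding]\label{prop:grid}
For every system of size $s$ with weights at most $W$, there is a grid system with the same visible marginal, size $\poly(s)$ and weights at most $\poly(s)(W+1)$.
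\end{proposition}
\begin{proof}
Replace each interaction by its exact template (Corollary~\ref{cor:template}). In the resulting Ising system only the original spins can have degree above $3$, and no two of them are adjacent. Let $W'\le\poly(s)(W+1)$ bound its weights.

Let $\sigma_0$ be an original spin with neighbours $u_1,\dots,u_D$ and couplings $K_1,\dots,K_D$. Apply Lemma~\ref{lem:chain} with $\delta_0=0$ and $\delta_t=(e^{-2W'}/2)^{D+1-t}$ for $t\ge1$. Add hidden spins $\sigma_1,\dots,\sigma_D$, and replace the $t$-th coupling by the three-spin energy $-\log A_t(u_t)_{\sigma_{t-1},\sigma_t}$. By \eqref{eq:chain}, summing over the new spins restores the original Boltzmann weight up to a constant. The entries of $A_t$ lie between $\delta_1e^{-W'}/2$ and $2e^{W'}$, so the new weights are $O(D(W'+1))$. Do this for every original spin, and then replace the three-spin energies by exact templates. This gives an Ising system of maximum degree $3$.

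An edge with coupling $K$ is exactly equivalent to a path with couplings $K_1,\dots,K_t$ if $\prod_j\tanh K_j=\tanh K$. Taking all $|K_j|$ equal gives $|K_j|\le|K|+\log(2t)$. Draw the graph with straight edges in general position. Subdivide it so that each crossing lies in its own small disc, between two edges whose endpoints are on the boundary of that disc. Replace these two edges by the exact template of their joint energy, a function of four spins. The graph is now planar, of polynomial size and of maximum degree $3$. Such a graph has a subdivision inside a grid of polynomial size \cite{Va81}, and we subdivide the couplings once more.
\end{proof}

\subsection{Step 3: Constant weights}\label{ssec:step3}

A \emph{block} is an Ising system with $8r+1$ marked spins: one \emph{read-out}, and $2r$ \emph{ports} for each of the four directions top, bottom, left and right. Ports carry no field. On a lattice, a block occupies a box, and its ports lie in the interiors of four faces, at matching positions on opposite faces.

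The distribution $\Star(r,\theta,\rho)$ of the marked spins is defined as follows. Draw a uniform sign $\xi$. Then draw the marked spins independently, the ports with mean $\theta\xi$ and the read-out with mean $\rho\xi$.

Let $L$ be a grid system with couplings $K_e$ and fields $k_i$. Its \emph{inflation} has one copy of the block for each site. For each edge $e$, the first $r$ ports on the two facing sides are linked in pairs with coupling $\kappa_e$. The last $r$ top ports of block $i$ receive a field $b_i$. Here
\[
\theta^2\tanh\kappa_e=\tanh(K_e/r),\qquad\theta\tanh b_i=\tanh(k_i/r).
\]
These equations have solutions in $[-\kappa,\kappa]$ whenever
\begin{equation}\label{eq:budget}
\text{the weights of $L$ are at most }\ r\artanh(\theta^2\tanh\kappa).
\end{equation}

\begin{lemma}[inflation]\label{lem:inflation}
Suppose that the marked spins of the block have law $\Star(r,\theta,\rho)$. Then the read-outs and the unused ports of the inflation have the following joint law: draw $(\xi_i)$ from $L$, and then draw them independently, with means $\rho\xi_i$ and $\theta\xi_i$ in block $i$. In particular, the read-outs of the visible sites have law $N_\rho p_L$.

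If the hypothesis holds up to a factor $e^{\pm\delta}$, the conclusion holds up to a factor $e^{\pm2\delta\nu}$, where $\nu$ is the number of sites of $L$.
\end{lemma}
\begin{proof}
The law of the marked spins is the product of the block laws, reweighted by the links and fields. Given $(\xi_i)$, averaging over the two ports of a link gives
\[
\cosh\kappa_e\,\bigl(1+\theta^2\tanh\kappa_e\,\xi_i\xi_j\bigr)\ \propto\ e^{K_e\xi_i\xi_j/r}.
\]
Likewise, a port with a field gives a multiple of $e^{k_i\xi_i/r}$. No port is used twice, so these terms multiply to the Boltzmann weight of $L$. In the approximate case, both the unnormalized law and its normalization change by at most a factor $e^{\pm\delta\nu}$.
\end{proof}

For $R=8r+1$, the template of Lemma~\ref{lem:template} has a subdivision in a sufficiently fine square grid, with $2r$ terminals on each side at matching positions and one further terminal on the boundary, none of them at a corner. We call this the \emph{grid template}. Unused sites are isolated and do not affect the marginal.

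The point of the next lemma is that the size of the block does not depend on $K$.

\begin{lemma}[halving block]\label{lem:halving}
There are absolute constants $K_0\ge4$ and $C_0$ such that for every $K\ge K_0$ there is a block on the $C_0\times C_0$ grid with weights at most $K$ whose marked spins have exactly the law $\Star(8,\theta,\theta)$, where $\theta=\tanh(K/2)$.
\end{lemma}
\begin{proof}
Let $R=65$. Let $\mathcal F$ be the set of functions $g\colon\two^R\to[-2R,2R]$ that change by at most $2$ when one spin is flipped. We first simulate all $g\in\mathcal F$ with weights at most $1$.

Take $H_{g,\Delta}$ on the grid template, with $\Delta=2^{R+2}R$. Its weights are bounded by an absolute integer $t$. Replace each site by an $8t\times8t$ square with all couplings equal to $+1$ and $2t$ ports on each side. Spread each coupling evenly over $t$ links and each field evenly over $t$ further ports, placed as in an inflation. For each terminal, take as new terminal the first outward-facing port of its square, which is unused. Call the resulting Hamiltonian $H'_g$, normalized so that a constant square has internal energy zero. Its weights are at most $1$ and depend continuously on $g$. We claim that
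\begin{equation}\label{eq:fat}
\min_hH'_g(v,h)=g(v).
\end{equation}

Constant squares show ``$\le$''. For the converse, take any configuration. Suppose that square $i$ has $c_i$ unsatisfied edges, which cost $2c_i$. Then there is a sign $\xi_i$ from which at most $c_i$ of its ports differ. This is trivial if $c_i\ge8t$. Otherwise some row and some column are constant, with a common value $\xi_i$. Join the top and bottom ports vertically to that row, and the left and right ports horizontally to that column. These paths are edge-disjoint, and the path of a port with value $-\xi_i$ contains an unsatisfied edge.

A port that differs from $\xi_i$ lowers the energy of its link or field by at most $2$, and an unused port gains nothing. Let $v'$ be the restriction of $\xi$ to the terminals and let $\mathrm d_H$ denote Hamming distance. The energy is then at least
\[
H_{g,\Delta}(\xi)+2\,\mathrm d_H(v,v')\ \ge\ g(v')+2\,\mathrm d_H(v,v')\ \ge\ g(v),
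\]
which proves \eqref{eq:fat}.

Let $A=C_0^2$ be the number of spins of $H'_g$, and put $K_0=2A$. Let $f=-\log\Star(8,\theta,\theta)$, shifted to vanish at one configuration. A flip changes $f$ by at most $\log\frac{1+\theta}{1-\theta}=K$. Hence $g/K\in\mathcal F$ whenever $\|g-f\|_\infty\le A$. By \eqref{eq:fat}, the free energy of $KH'_{g/K}$ is within $A$ of $g$. By Lemma~\ref{lem:brouwer} it equals $f$ for one such $g$.
\end{proof}

\begin{proposition}[halving the weights]\label{prop:halving}
Let $K\ge K_0$. For every grid system $L$ with weights at most $2K$, there is a grid system with $C_0^2$ times as many sites, weights at most $K$ and visible marginal $N_{\tanh(K/2)}\,p_L$.
\end{proposition}
\begin{proof}
Inflate $L$ with the halving block and $\kappa=K/2$. Since $1-\theta^3\le3(1-\theta)\le6e^{-K}$, we have $8\artanh(\theta^3)\ge4K-4\log6\ge2K$. So \eqref{eq:budget} holds, and Lemma~\ref{lem:inflation} applies.
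\end{proof}

\subsection{Step 4: Any temperature below the critical one}\label{ssec:step4}

Let $\cM$ be $\cI_{d,\beta}$ or $\cD_\lambda$, and suppose that $m=m(\cM)>0$. A block is \emph{admissible} for $\cI_{d,\beta}$ if it belongs to that model. It is admissible for $\cD_\lambda$ if
\begin{itemize}
\item it is bipartite, with the read-out and the top and right ports on one side and the other ports on the other side, and
\item all its spins have load at most $\lambda$, and its ports have load at most $\lambda/2$.
\end{itemize}
Put $\kappa_0=\beta$ in the first case and $\kappa_0=\lambda/2$ in the second. An inflation with an admissible block and $\kappa\le\kappa_0$ lies in $\cM$.

The only property of the ordered phase that we need is the following qualitative one.

\begin{lemma}[phase blocks]\label{lem:phase}
There is $\theta\in(0,1)$ such that, for every $r$ and $\delta>0$, some admissible block without fields has marked spins whose law is within a factor $e^{\pm\delta}$ of $\Star(r,\theta,m)$.
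\end{lemma}
\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

\begin{lemma}[exact blocks]\label{lem:exactblock}
For every $r$, every $0<\rho'<m$ and every $\eta>0$, some admissible block with fields at most $\eta$ has marked spins whose law is exactly $\Star(r,\theta/2,\rho')$.
\end{lemma}
\begin{proof}
Let $N$ apply $N_m$ to the read-out and $N_\theta$ to each port. The desired law is $N\mu$, where $\mu=\Star(r,\frac12,\rho'/m)$ is strictly positive. In the affine space of vectors of total mass one, choose a closed ball $B$ around $\mu$ that contains only positive vectors.

For $q\in B$ take $H_{-\log q,\Delta}$ on the grid template. For large $\Delta$ its marginal is close to $q$, uniformly on $B$. Fix such a $\Delta$. Inflate with $\kappa=\min(\kappa_0,\eta)$ and a phase block that has enough ports for \eqref{eq:budget} to hold on all of $B$. In the blocks of the $8r$ matching terminals, mark the first outward-facing port. In the block of the remaining terminal, mark the read-out. The marked ports are unused, so the result is again an admissible block.

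The law $\Psi(q)$ of its marked spins is continuous in $q$. By Lemma~\ref{lem:inflation}, it is uniformly as close to $Nq$ as we wish, if $\Delta$ is large and $\delta$ is then chosen small. Lemma~\ref{lem:brouwer}, applied to $N^{-1}\Psi$, gives $q\in B$ with $\Psi(q)=N\mu$.
\end{proof}

\begin{theorem}[exact maximality]\label{thm:exact}
Let $\cM$ be $\cI_{d,\beta}$ or $\cD_\lambda$, let $0<\rho<m(\cM)$ and let $\eta>0$. For every spin system $T$, with arbitrary real weights, there is $S\in\cM$ with fields at most $\eta$ such that
\[
p_S=N_\rho\,p_T\qquad\text{and}\qquad|S|\le C\,|T|^{c}.
\]
Here $c$ is an absolute constant, and $C$ depends only on $\cM$, $\rho$ and $\eta$.
\end{theorem}
\begin{proof}
Fix $\rho'\in(\rho,m)$. For $K\ge K_0$ put $\pi_j=\prod_{0\le i<j}\tanh(2^{i-1}K)$. Since $\pi_\infty\to1$ as $K\to\infty$, we can fix $K$ such that $\bar\rho=\rho/(\rho'\pi_\infty)<1$.

By Propositions~\ref{prop:weights} and~\ref{prop:grid}, for every $\rho_1\le\bar\rho$ the distribution $N_{\rho_1}p_T$ is the marginal of a grid system of size $\poly(|T|)$. Its weights obey a bound $W=C(\bar\rho)\poly(|T|)\ge1$ that does not depend on $\rho_1$. Take $j=\lceil\log_2W\rceil$ and then $\rho_1=\rho/(\rho'\pi_j)\le\bar\rho$.

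Apply Proposition~\ref{prop:halving} $j$ times, starting from the weight bound $2^jK$. We obtain a grid system with weights at most $K$ and marginal $N_{\pi_j\rho_1}p_T=N_{\rho/\rho'}\,p_T$. The number of sites has grown by the factor $C_0^{2j}\le(2W)^{2\log_2C_0}$.

Finally, let $\kappa=\min(\kappa_0,\eta)$ and choose $r$ with $r\artanh\bigl((\theta/2)^2\tanh\kappa\bigr)\ge K$. Inflate with the block of Lemma~\ref{lem:exactblock}, which does not depend on $T$. The result lies in $\cM$, and by Lemma~\ref{lem:inflation} its marginal is $N_\rho p_T$.
\end{proof}

\begin{corollary}[efficient reach at a fixed temperature]\label{cor:reach}
\leavevmode
\begin{enumerate}
\item Let $\cM$ and $\rho$ be as in Theorem~\ref{thm:exact}. If $(\mu_n)$ lies in the maximal efficient reach, then $N_\rho\mu_n$ is exactly the marginal of a system in $\cM$ of size $\poly(n)$.
\item A family lies in the efficient reach of DBMs with loads and fields bounded by some constant if and only if it equals $(N_\rho\mu_n)$ for some $\rho<1$ and some $(\mu_n)$ in the maximal efficient reach.
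\end{enumerate}
\end{corollary}
\begin{proof}
Systems of bounded size with bounded couplings and fields form finitely many compact families, so their marginals form a closed set. Together with Theorem~\ref{thm:exact} this gives the first claim. It also gives ``if'' in the second, because $m(\cD_\lambda)\to1$ as $\lambda\to\infty$.

For ``only if'', compactness lets us assume that each target is exactly $p_S$, for a DBM $S$ of polynomial size with loads and fields at most $\lambda$. Choose $0<\delta_0<e^{-4\lambda}$ and put $\rho=(1-\delta_0)/(1+\delta_0)$. On one spin, $N_\rho$ is then a positive multiple of $G_{\delta_0}$. A visible spin enters the Boltzmann weight only through $e^{v_i\ell}$. Here $\ell=\sum_tK_tu_t$, each $u_t$ is a hidden spin or the constant $1$, and $\sum_t|K_t|\le2\lambda$. We can therefore choose $\delta_1,\dots,\delta_D<1$ as in Lemma~\ref{lem:chain}. By \eqref{eq:chain}, applying $N_\rho^{-1}$ to $v_i$ replaces $e^{v_i\ell}$ by a chain of positive three-spin weights. Thus $N_\rho^{-1}p_S$ is the marginal of a spin system of size $O(|S|)$.
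\end{proof}

\section{The fidelity of deep models}\label{sec:fidelity}

Here we answer (Q2). We bound how strongly a spin can respond to other spins (Section~\ref{ssec:influence}), and then exhibit a target that demands a stronger response (Section~\ref{ssec:upper}).

\begin{informalresult}[optimal noise level]
The fidelity of lattice Ising models and of DBMs equals their magnetization (Theorem~\ref{thm:fidelity}). Strong fields and frustrated couplings do not improve it.
\end{informalresult}

\subsection{Bounding influences}\label{ssec:influence}

Write $\langle\cdot\rangle_{J,b}$ for the expectation in the Ising system with couplings $J$ and fields $b$. We use Griffiths' inequalities \cite[Section~3.6]{FV17}. They state that for $J,b\ge0$ the means $\langle\sigma_i\rangle$ are nonnegative and increase with $J$ and $b$, and that $\langle\sigma_i\sigma_j\rangle\ge\langle\sigma_i\rangle\langle\sigma_j\rangle$.

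For $J,h\ge0$ the next lemma is the inequality of Ding, Song and Sun \cite{DSS23}. We need couplings of both signs, so we include a proof. It follows their induction and their idea of interpolating between a zero and an infinite field.

\begin{lemma}[influence bound]\label{lem:influence}
For all real couplings $J$, all real fields $g,h$ and every spin $o$,
\[
\tfrac12\bigl|\langle\sigma_o\rangle_{J,g+h}-\langle\sigma_o\rangle_{J,g-h}\bigr|\le\langle\sigma_o\rangle_{|J|,|h|}.
\]
\end{lemma}
\begin{proof}
We use induction on the number of spins and then on the size of the support of $h$. The case $h=0$ is trivial. Otherwise pick $u$ with $h_u\ne0$. After flipping $\sigma_u$ we may assume that $F=e^{2h_u}>1$. Let $h'$ be $h$ with $h_u$ set to zero, and let $P^\pm$ be the measures with fields $g\pm h$.

Consider the two measures with fields $g\pm h'$ and a common additional field at $u$. As this field varies they form a family $Q_z^\pm$, $z\in(0,\infty)$, in which the odds of $\sigma_u=\pm1$ under $Q^\pm_z$ are $Ez^{\pm1}$, for a constant $E>0$. The corresponding odds under $P^\pm$ are $EFx^{\pm1}$ for some $x>0$. Let $E_*$ be the odds of $\sigma_u=+1$ in the ferromagnet $(|J|,|h'|)$. The induction hypothesis for the spin $u$ and the pair $Q_1^\pm$ gives $E\le E_*$.

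By the intermediate value theorem there is $z$ with
\[
t:=\frac{1+EFx}{1+Ez}=\frac{1+EF/x}{1+E/z}.
\]
We have $t\ge1$, since otherwise $Fx<z$ and $F/x<1/z$. By the Cauchy--Schwarz inequality,
\[
(EF)^2=(tEz+t-1)(tE/z+t-1)\ge(tE+t-1)^2 .
\]
Hence $t\le\frac{1+EF}{1+E}\le\frac{1+E_*F}{1+E_*}=:t_*$. A field at $u$ does not affect the conditional laws given $\sigma_u$. Comparing the laws of $\sigma_u$ therefore gives
\begin{equation}\label{eq:mixture}
P^\pm=t^{-1}Q_z^\pm+(1-t^{-1})\,P^\pm(\,\cdot\mid\sigma_u=\pm1).
\end{equation}

Put $a_0=\langle\sigma_o\rangle_{|J|,|h'|}$ and $a_1=\langle\sigma_o\mid\sigma_u=+1\rangle_{|J|,|h'|}\ge a_0$. By induction, the means of $\sigma_o$ under $Q_z^\pm$ differ by at most $2a_0$. Under the two conditional measures in \eqref{eq:mixture} they differ by at most $2a_1$. This is trivial if $o=u$. Otherwise these measures are Ising systems without $u$, with fields $g_i\pm(h_i+J_{iu})$, and we use induction, $|h_i+J_{iu}|\le|h_i|+|J_{iu}|$ and Griffiths' inequalities. The left side of the claim is thus at most
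\[
t^{-1}a_0+(1-t^{-1})a_1\le t_*^{-1}a_0+(1-t_*^{-1})a_1=\langle\sigma_o\rangle_{|J|,|h|}.\qedhere
\]
\end{proof}

\subsection{Fidelity equals magnetization}\label{ssec:upper}

\begin{theorem}[fidelity of deep models]\label{thm:fidelity}
For all $d\ge2$ and $\beta,\lambda>0$, the fidelity of $\cI_{d,\beta}$ is $m(\cI_{d,\beta})$ and the fidelity of $\cD_\lambda$ is $m(\cD_\lambda)$. The latter is also the fidelity of the model of all Ising systems with loads at most $\lambda$.
\end{theorem}
\begin{proof}
Every strictly positive distribution is the marginal of a system with one hyperedge. Theorem~\ref{thm:exact} and a passage to the limit thus show that the fidelity is at least $m$.

For the converse, let $0<\rho<1$. Let $q_n=N_\rho\mu$, where $\mu$ is uniform on the two constant configurations, and suppose that every $q_n$ is a limit of marginals of the model. For $U\subseteq\{2,\dots,n\}$ and a positive distribution $p$, define
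\[
I_U(p)=\tfrac12\bigl|\E_p[v_1\mid v_U\equiv+1]-\E_p[v_1\mid v_U\equiv-1]\bigr|.
\]
This is continuous in $p$, and Bayes' rule gives
\begin{equation}\label{eq:response}
I_U(q_n)=\rho\tanh\bigl(|U|\artanh\rho\bigr),
\end{equation}
which tends to $\rho$ as $|U|\to\infty$.

\emph{Lattice systems.} Fix $\ell$ and let $S\in\cI_{d,\beta}$. Let $U$ be the set of visible spins outside the cube of radius $\ell$ around $v_1$, so that $|U|\ge n-(2\ell+1)^d$. Conditioning on $v_U$ yields a mixture of boundary conditions for this cube. Any two boundary conditions induce fields $g\pm h$ on it, where $|h|$ is at most the field induced by the plus boundary condition in the ferromagnet. Lemma~\ref{lem:influence} and Griffiths' inequalities give $I_U(p_S)\le\langle\sigma_0\rangle^+_\ell$. Along a sequence with $p_S\to q_n$, some $U$ occurs infinitely often, and $q_n$ obeys the same bound for this $U$. Letting $n\to\infty$ and then $\ell\to\infty$, we obtain $\rho\le m$ from \eqref{eq:response}.

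\emph{Bounded load.} Let $S$ be any Ising system with loads at most $\lambda$. Let $a_i$ be the mean of $\sigma_i$ in the zero-field ferromagnet with couplings $|J_{ij}|$ in which the spins of $U$ are fixed to $+1$. By Lemma~\ref{lem:influence} and Griffiths' inequalities, $I_U(p_S)\le a_1$. For $i\notin U$ we have the classical mean-field bound (cf.\ \cite{Pe81})
\begin{equation}\label{eq:meanfield}
a_i\le\tanh\Bigl(\sum_j|J_{ij}|a_j\Bigr).
\end{equation}
Indeed, scale the couplings at $i$ by $t\in[0,1]$. Then $\langle\sigma_i\rangle=0$ at $t=0$, and
\[
\frac{d}{dt}\langle\sigma_i\rangle=\sum_j|J_{ij}|\bigl(\langle\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_i\sigma_j\rangle\bigr)\le\bigl(1-\langle\sigma_i\rangle^2\bigr)\sum_j|J_{ij}|a_j .
\]
Now let $U$ contain each of $2,\dots,n$ independently with probability $\delta$, and put $x=\max_i\E_Ua_i$. By \eqref{eq:meanfield} and Jensen's inequality, $x\le\delta+\tanh(\lambda x)$. Let $m_\delta$ be the largest $x\in[0,1]$ that satisfies this inequality. Then $\E_UI_U(p_S)\le m_\delta$, and by continuity $\E_UI_U(q_n)\le m_\delta$. Letting $n\to\infty$ gives $\rho\le m_\delta$, and $m_\delta\to m(\cD_\lambda)$ as $\delta\to0$.
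\end{proof}

In particular, two hidden layers already attain the best fidelity of any Boltzmann machine with the same load.

\section{Separation between shallow and deep models}\label{sec:shallow}

Here we show that shallow models have no counterpart of Theorem~\ref{thm:exact}, at any temperature.

\begin{informalresult}[separation at a fixed temperature]
Shallow models of bounded load have fidelity zero, whatever their number of hidden spins and their interaction order (Theorem~\ref{thm:shallow}).
\end{informalresult}

Let $c_\rho>0$ be $\log2$ minus the entropy of a spin with mean $\rho$.

\begin{theorem}[fidelity of shallow models]\label{thm:shallow}
For all $0<\rho<1$ and $n,M\ge1$ there is a distribution $\mu$ on at most $2M$ points of $\two^n$ such that, for all $\lambda$ and all $S\in\cS_\lambda$,
\[
D_{\mathrm{KL}}(N_\rho\mu\,\Vert\,p_S)\ \ge\ c_\rho n-\log(2M)-8\lambda\sqrt{n^3/M}.
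\]
In particular, $\cS_\lambda$ has fidelity zero.
\end{theorem}
\begin{proof}
Let $\|P\|_1$ be the sum of the absolute coefficients of a multilinear polynomial $P$, and let $\mathcal G=\{|P|:\|P\|_1\le1\}$. Summing out the hidden spins gives
\[
\log p_S(v)=\text{(affine function)}+P_0(v)+\sum_{a\ge1}\log\cosh\bigl(b_a+P_a(v)\bigr).
\]
Every interaction of order at least two contains a visible spin, so the numbers $w_a=\|P_a\|_1$ satisfy $\sum_{a\ge0}w_a\le n\lambda$.

Up to an additive constant, $\log\cosh y=\int|y-t|\,(2\cosh^2t)^{-1}dt$, because both sides are even and have the same second derivative. For $|t|>w_a$, the function $|P_a-t|$ differs from one of $|P_a\mp w_a|$ by a constant. Hence, up to a constant, $\log\cosh(b_a+P_a)$ is an average of functions $|P_a-t|$ with $|t|\le w_a$. Also $P_0=|P_0+w_0|-w_0$. Thus $\log p_S$ is an affine function plus a nonnegative combination of elements of $\mathcal G$ of total mass at most $2n\lambda$.

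Let $u$ be the uniform distribution. Draw $x_1,\dots,x_M$ independently from $u$, and put $\mu=\frac1{2M}\sum_k(\delta_{x_k}+\delta_{-x_k})$ and $q=N_\rho\mu$. Define $D=\sup_{g\in\mathcal G}(\E_qg-\E_ug)$. The distribution $q$ is an average, over sign vectors $\zeta$, of the empirical distributions of $\zeta x_1,\dots,\zeta x_M$. For fixed $\zeta$ these points are again independent and uniform. We apply symmetrization, the contraction lemma, and Massart's lemma for the $2^{n+1}$ signed monomials \cite[Chapter~26]{SB14}. With independent uniform signs $\epsilon_k$, this gives
\[
\E D\le2\,\E\sup_{\|P\|_1\le1}\frac1M\sum_k\epsilon_kP(x_k)\le2\sqrt{\frac{2(n+1)\log2}{M}}\le4\sqrt{n/M}.
\]
Fix points for which $D\le4\sqrt{n/M}$. By symmetry, affine functions have the same mean under $q$ and $u$. Together with Jensen's inequality we obtain
\[
\E_q\log p_S\le\E_u\log p_S+2n\lambda D\le-n\log2+8\lambda\sqrt{n^3/M}.
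\]
The entropy of $q$ is at most $\log(2M)+n(\log2-c_\rho)$, and the bound follows. For $M=n^3$ and large $n$ it is positive.
\end{proof}

For $M=n^3$ the divergence is at least $c_\rho n-O(\lambda+\log n)$, while the uniform distribution achieves at most $c_\rho n$. These $\mu$ lie in the maximal efficient reach: a small circuit maps an index to the corresponding point, and its gates can be enforced by growing penalties. By Corollary~\ref{cor:reach}, DBMs of polynomial size and load $\lambda$ therefore represent the same targets exactly as soon as $\lambda>\artanh(\rho)/\rho$.

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Summary of results}

\paragraph{Exact maximality.}
Deep models do not need a diverging cut-off. At the price of independent noise and a polynomial overhead, arbitrary real weights can be traded for couplings just above the critical value, with no further error.

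\paragraph{Optimal noise level.}
The necessary amount of noise is set by the order parameter of the corresponding ferromagnet. Universality and maximality appear together at the critical point and have the same noise threshold.

\paragraph{Separation between shallow and deep models.}
With unbounded weights, RBMs and DBMs are both universal and differ only in efficiency. With bounded load, they already differ in what they can represent.

\subsection{Outlook}

\paragraph{Can the representations be found?}
Theorem~\ref{thm:exact} is an existence statement, as is maximality in \cite{RD26}. Its proof uses a ground state of the target and several fixed points. We have not optimized the exponent $c$. We also do not know whether exact representations exist at $\rho=m$.

\paragraph{Does interaction order improve the fidelity of deep models?}
It does not help shallow models. For deep models our upper bound covers only pair interactions, and it is open whether higher orders can exceed the Curie--Weiss value at the same load.

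\appendix

\section{Proof of Lemma~\ref{lem:phase}}\label{app:blocks}

The distribution $\Star(r,\theta,m)$ is strictly positive on a finite set. It therefore suffices to find, for fixed $r$, blocks whose marked spins converge to it in law.

\subsection{DBMs}

Let $\lambda>1$. Take a complete bipartite graph with $N$ spins on each side, and place the marked spins as admissibility requires. Put $w_i=\frac12$ for ports and $w_i=1$ for all other spins. Couple spins on opposite sides by $\lambda w_iw_j/N$. The load of spin $i$ is at most $\lambda w_i$, so the block is admissible.

Let $x$ and $y$ be the average unmarked spins on the two sides, and let $\mathcal H(x)$ be the entropy of a spin with mean $x$. The total Boltzmann weight of a value $(x,y)$ is $\exp(N\Phi(x,y)+O(\log N))$, where
\[
\Phi(x,y)=\lambda xy+\mathcal H(x)+\mathcal H(y)=\phi(x)+\phi(y)-\tfrac\lambda2(x-y)^2,\qquad\phi(x)=\tfrac\lambda2x^2+\mathcal H(x).
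\]
The function $\phi$ is maximal exactly at $\pm m$, so $\Phi$ is maximal exactly at $\pm(m,m)$. By symmetry, $(x,y)$ converges in law to $\xi(m,m)$ for a uniform sign $\xi$. Given the unmarked spins, the marked spins are independent with means $\tanh(\lambda w_ix)$ or $\tanh(\lambda w_iy)$, up to errors $O(1/N)$. Since $\tanh(\lambda m)=m$, the limit law is $\Star(r,\theta,m)$ with $\theta=\tanh(\lambda m/2)$.\qed

\subsection{Lattice systems}

Let $\beta>\beta_c(d)$. We use the random-cluster representation \cite{Gr06}, in which a configuration of the ferromagnet is obtained by giving independent uniform signs to the clusters of a random set of open edges. Write $\phi_G$ for the random-cluster measure on $G$ with free boundary condition. It increases stochastically with $G$, and on infinite graphs it is defined as the monotone limit. Distances refer to the maximum norm. We need two known facts.
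\begin{enumerate}[label=(F\arabic*)]
\item $\phi_{\mathbb Z^d}(0\leftrightarrow\infty)=m$. This holds because the free and wired measures coincide \cite{Bo06,Ra20}.
\item There are $C_1,c_1>0$ such that the following holds for every cube of side $L$ and every boundary condition. With probability at least $1-C_1e^{-c_1L}$, the open edges inside the cube form a cluster of diameter $L$ and no other cluster of diameter at least $L/2$.
\end{enumerate}
For $d\ge3$, (F2) follows from \cite[Theorem~3.1]{Pi96} and Bodineau's theorem that the slab threshold equals $\beta_c$ \cite{Bo05}. For $d=2$, failure of the event forces a dual-open path of diameter at least $L/2-1$ inside the square. The dual model is subcritical, and such paths are exponentially unlikely uniformly in the boundary condition \cite{Al04}.

Call a cube \emph{good} if the event in (F2) occurs. Consider nested good cubes whose sides double at each step. The large cluster of each is then contained in the large cluster of the next.

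Let $\mathbb H$ be a half-space with $0$ on its boundary, and put $\theta=\phi_{\mathbb H}(0\leftrightarrow\infty)<1$. Apply (F2) to a doubling sequence of cubes in $\mathbb H$ that contain $0$. If the first cube is large enough, it meets an infinite cluster with probability at least $\frac12$. All its edges are open with positive probability, so the FKG inequality gives $\theta>0$.

Let $\ell$ be a power of two and let $t\ge2\ell$. The block is a cube $Q$ with all couplings equal to $\beta$, whose side is a large power of two. The read-out is its centre. We place the ports so that the marked sites are more than $2t$ apart, and more than $2t$ away from every face that does not contain them. For a marked site $a$, let $E_a$ be the event that $a$ is connected to a site at distance $\ell$.

We first determine how the marked sites are connected. For each $a$, choose a cube of side $2\ell$ in $Q$ that contains all sites of $Q$ within distance $\ell$ of $a$. Extend it to a doubling sequence that ends in $Q$. By (F2) and a union bound, all these cubes are good with probability $1-O(re^{-c_1\ell})$, uniformly in the size of $Q$. In that case, all marked sites $a$ for which $E_a$ occurs lie in one cluster. Every other marked site lies in a cluster that contains no further marked site.

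It remains to determine the joint law of the events $E_a$. Let $B_a$ be the set of sites of $Q$ within distance $t$ of $a$. These sets are disjoint, so $\phi_Q$ dominates the product of the measures $\phi_{B_a}$. Let $G_a$ be $\mathbb Z^d$ for the read-out. For a port, let it be the half-space that contains $Q$ and has $a$ on its boundary. The event $E_a$ is increasing and local, so
\[
\phi_{B_a}(E_a)\le\phi_Q(E_a)\le\phi_{G_a}(E_a),
\]
and the left side tends to the right side as $t\to\infty$. In a monotone coupling of $\phi_Q$ with the product measure, the indicators of all $E_a$ therefore agree with probability tending to one. So the events $E_a$ become independent, with probabilities $\phi_{G_a}(E_a)$. As $\ell\to\infty$ these probabilities tend to $\theta$ for the ports and, by (F1), to $m$ for the read-out.

In the limit, each marked spin independently either copies a common uniform sign, with probability $\theta$ or $m$, or is uniform. This is the law $\Star(r,\theta,m)$.\qed

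\end{document}
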